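# Optimal Positive-Indefinite Proximal Regularization for Random-Block Symmetric ADMM with a Quadratic or Absent First Block

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Ma showed that the linearized symmetric ADMM with relaxation factor $\alpha\in(-1,1)$ tolerates an indefinite proximal term, that is, a proximal factor $\tau<1$. The smallest admissible factor is now known to be $(3+\alpha)/4$. We determine how much of this freedom is left when each iteration updates only one of $n$ blocks of the linearized variable, drawn uniformly at random. The sampled blocks carry arbitrary closed proper convex functions, the block that is minimized exactly is convex quadratic or absent, and a KKT point is assumed to exist. For $0<\tau\le1$, we prove that the method converges almost surely on all such problems if and only if
$$\tau\,[4-2(n-1)(1+\alpha)]\ge 3+\alpha .$$
In that case it has an $\mathcal O(1/t)$ ergodic rate in expectation. If the inequality fails and $n\ge2$, we construct a nonsingular linear system on which the iterates grow exponentially with probability one from every starting point other than the solution. As a consequence, the factor $4/3$ by which the step sizes of the primal-dual hybrid gradient method can be enlarged drops to at most $(2n+2)/(2n+1)$ under uniform serial sampling. This value is exact when the unsampled function is linear.

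**Key words:** Convex programming, alternating direction method of multipliers, positive-indefinite proximal term, random block update, almost sure divergence

## 1 Introduction

We study the separable convex problem
$$\min\Big\{\theta_0(x)+\sum_{i=1}^n\theta_i(y_i)\ \Big|\ Ax+\sum_{i=1}^nB_iy_i=b\Big\}.\tag{1.1}$$
We write $y=(y_1,\dots,y_n)$, $B=(B_1,\dots,B_n)$ and $\theta(y)=\sum_{i=1}^n\theta_i(y_i)$. The following assumption is in force throughout.

**Assumption 1.1.** *The functions $\theta_1,\dots,\theta_n$ are closed, proper and convex, and may take the value $+\infty$. Either $x$ is absent, or $\theta_0$ is a convex quadratic function whose Hessian $Q$ satisfies $Q+A^TA\succ0$. Problem (1.1) has a KKT point.*

The LASSO formulation in [7] is of this form. A first block with a nonquadratic objective can be treated as one of the $y_i$.

For $\beta>0$, the augmented Lagrangian of (1.1) is
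$$\mathcal L_\beta(x,y,\lambda)=\theta_0(x)+\theta(y)-\lambda^T(Ax+By-b)+\frac\beta2\|Ax+By-b\|^2 .$$
The alternating direction method of multipliers (ADMM) minimizes it in $x$ and in $y$ in turn, and then updates $\lambda$. The symmetric ADMM considered here inserts a further multiplier update, with factor $\alpha\in(-1,1)$, between the two minimizations. It is equivalent to the generalized ADMM of Eckstein and Bertsekas [6].

Its $y$-subproblem becomes a proximal evaluation of $\theta$ when one adds a proximal term with matrix $\tau rI-\beta B^TB$, where $r>\beta\|B^TB\|$. The classical choice is $\tau=1$. A smaller $\tau$ gives a longer step, but the matrix may then be indefinite. Gao and Ma [7] proved convergence for two general convex blocks when
$$\frac{\alpha^2-\alpha+4}{\alpha^2-2\alpha+5}\le\tau<1 .$$
The optimal lower bound is $(3+\alpha)/4$. This was shown by He, Ma and Yuan for $\alpha=0$ [9] and for the case without $x$ [10], and by Jiang, Wu and Cai [11] in general.

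When $y$ is large, it is common to update one random block per iteration. Let $i_0,i_1,\dots$ be independent and uniform on $\{1,\dots,n\}$. The scheme of [7] then reads
$$\text{(R-SADMM)}\quad\begin{cases}
x^{k+1}=\arg\min_x\mathcal L_\beta(x,y^k,\lambda^k),\\[2pt]
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+By^k-b),\\[2pt]
y^{k+1}=\arg\min\big\{\mathcal L_\beta(x^{k+1},y,\lambda^{k+\frac12})+\frac12\|y_{i_k}-y^k_{i_k}\|^2_{D_{i_k}}\ \big|\ y_i=y_i^k\text{ for }i\ne i_k\big\},\\[2pt]
\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b),
\end{cases}\tag{1.2}$$
where $y^0\in\operatorname{dom}\theta$, $\|z\|_D^2=z^TDz$, and
$$D_i=\tau r_iI-\beta B_i^TB_i,\qquad r_i>\beta\|B_i^TB_i\|.\tag{1.3}$$

Without $x$, this is the randomized linearized augmented Lagrangian method with dual step $(1+\alpha)\beta$. Gao, Xu and Zhang [8] and Luke and Malitsky [13] analyzed it for $1+\alpha=1/n$. For that value it is also an instance of the stochastic primal-dual hybrid gradient method (SPDHG) [4, 1]. Zhu and Zhao [16] allow $1+\alpha<2/(2n-1)$. In the present notation, all these results use positive semidefinite proximal terms. On the negative side, Sun, Luo and Ye [15] observed numerically that versions of ADMM which sample with replacement can diverge. We are not aware of an earlier sharp threshold for (1.2) with $n\ge2$.

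It is therefore natural to ask how far indefinite regularization extends to (1.2). The answer is the condition
$$\tau\,[4-2(n-1)(1+\alpha)]\ge3+\alpha .\tag{1.4}$$

**Theorem 1.1.** *Let $\alpha\in(-1,1)$, $\beta>0$ and $\tau>0$.*

*(a) Suppose that (1.4) holds, and that*
$$(2n-1)(1+\alpha)\le2\quad\text{or}\quad\theta_1,\dots,\theta_n\text{ are quadratic functions}.\tag{1.5}$$
*Then, under Assumption 1.1 and (1.3), R-SADMM converges almost surely to a KKT point. The expected objective error and constraint violation of its ergodic averages are $\mathcal O(1/t)$.*

*(b) Suppose that (1.4) fails and $n\ge2$. For any $r_1,\dots,r_n>0$ there is a nonsingular matrix $B$ satisfying (1.3) with the following property. On the problem $\min\{0\mid By=0\}$, from every $(y^0,\lambda^0)\neq0$,*
$$\liminf_{k\to\infty}\frac1k\log\|(y^k,\lambda^k)\|>0\quad\text{almost surely}.$$

For $\tau\le1$, condition (1.4) implies the first alternative in (1.5). For $n=1$, the necessity of (1.4) is known and is recalled in Sect. 6.1. Hence (1.4) is necessary and sufficient on the whole range $0<\tau\le1$, and for every $\tau>0$ on the class of quadratic problems. Two consequences deserve mention.

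- A factor $\tau<1$ is admissible if and only if $1+\alpha<2/(2n-1)$. For $n\ge2$ this forces $\alpha<-1/3$. Thus the negative relaxation factors allowed in [7] become indispensable.
- If $(n-1)(1+\alpha)\ge2$, then no $\tau$ is admissible, however large. This includes the unrelaxed method $\alpha=0$ with three or more sampled blocks.

Part (b) is the harder one. Growth of second moments would not prove it, because a random linear recursion can diverge in mean square and still converge on almost every path. We couple many slowly oscillating modes in such a way that growth in the mean forces growth on almost every path. The proof uses stochastic averaging in the spirit of Khasminskii [12]. It also uses the idea, familiar from the model of Bouchaud and Mézard [3], that exchange among many randomly growing quantities prevents their sum from concentrating on a few of them. No result of these two papers is needed.

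Sect. 2 fixes the normalization and notation, and Sect. 3 writes (1.2) in prediction-correction form. Part (a) is proved in Sects. 4 and 5, and part (b) in Sect. 6. Sect. 7 gives the consequence for SPDHG and states what remains open.

## 2 Preliminaries

### 2.1 Optimality conditions and normalization

A KKT point of (1.1) is a triple $(x^*,y^*,\lambda^*)$ with
$$A^T\lambda^*=\nabla\theta_0(x^*),\qquad B^T\lambda^*\in\partial\theta(y^*),\qquad Ax^*+By^*=b.\tag{2.1}$$
We put $v=(y,\lambda)$, and denote by $\mathcal V^*$ the set of the $v$-parts of KKT points.

Dividing the objective, the multiplier and the $r_i$ by $\beta$, we may assume that $\beta=1$. We do so in Sects. 2–6.

Next, fix a KKT point and translate it to the origin. Replace $\theta$ by $\theta(y^*+\cdot)-\theta(y^*)-\langle B^T\lambda^*,\cdot\rangle$, and treat $\theta_0$ likewise. This only translates the iterates of (1.2). The *normalized* problem satisfies
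$$b=0,\qquad\theta_0(x)=\tfrac12\|x\|_Q^2,\qquad\theta(y)\ge\theta(0)=0.\tag{2.2}$$
We use (2.2) unless stated otherwise.

### 2.2 Some notations

Let $\mathbb E_k$ be the conditional expectation given $i_0,\dots,i_{k-1}$, and let $P_i$ be the orthogonal projection onto the $i$th block of $y$. Set
$$\gamma=1+\alpha\in(0,2),\qquad\nu=1-\frac\gamma2\in(0,1),\qquad\kappa=\frac{2+\gamma}{2\gamma n}.$$
Then (1.4) is equivalent to $(2\kappa-1)\tau\ge\kappa$, so it implies $\kappa>\frac12$. The first alternative in (1.5) is equivalent to $\kappa\ge1$.

Define the matrices
$$R=\operatorname{diag}(\tau r_iI),\quad\Delta=\operatorname{diag}(B_i^TB_i),\quad G=\Big(\kappa-\frac12\Big)R-\frac\kappa2\Delta,\quad K=A(Q+A^TA)^{-1}A^T .$$
We have $0\preceq K\preceq I$. If $x$ is absent, we take $K=0$, $Ax=0$ and $\theta_0=0$. Define symmetric matrices $H_0$ and $H$ by
$$\|v\|_{H_0}^2=\frac n2\|y\|_R^2+\frac{2+\gamma}{4\gamma}\|\lambda\|^2-\frac14\|\lambda+By\|^2,\qquad\|v\|_H^2=\|v\|_{H_0}^2+\frac\nu{2\gamma}\|\lambda+By\|_K^2 .\tag{2.3}$$
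These matrices do not depend on the KKT point used in the normalization.

**Lemma 2.1.** *If (1.3) and (1.4) hold, then $G\succ0$ and $H\succeq H_0\succ0$.*

*Proof.* By (1.3), $\operatorname{diag}(r_iI)-\Delta\succ0$. By (1.4), $G\succeq\frac\kappa2(\operatorname{diag}(r_iI)-\Delta)\succ0$. Completing the square gives
$$\|v\|_{H_0}^2=\frac1{2\gamma}\Big\|\lambda-\frac\gamma2By\Big\|^2+\frac n2\|y\|_R^2-\frac{2+\gamma}8\|By\|^2 .$$
The Cauchy–Schwarz inequality gives $B^TB\preceq n\Delta$, and (1.4) gives $\tau\ge(2+\gamma)/4$. Hence
$$\frac n2R-\frac{2+\gamma}8B^TB\succeq\frac{n(2+\gamma)}8\big(\operatorname{diag}(r_iI)-\Delta\big)\succ0,$$
and so $H_0\succ0$. Finally, $H\succeq H_0$ because $K\succeq0$. □

## 3 Prediction-correction interpretation

Each iteration can be viewed as a prediction for all blocks, followed by a random correction that keeps one of them. Define
$$e^k=Ax^{k+1}+By^k,\qquad\mu^k=\lambda^k-\gamma e^k,\qquad c^k=\lambda^k+By^k,$$
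and the predictor
$$\tilde y^k=\arg\min_y\Big\{\theta(y)-\langle\mu^k,By\rangle+\frac12\|y-y^k\|_R^2\Big\},\qquad d^k=\tilde y^k-y^k .$$
All these quantities are determined by $i_0,\dots,i_{k-1}$.

**Lemma 3.1.** *The prediction satisfies*
$$Ax^{k+1}=K(\lambda^k-By^k),\qquad g^k:=B^T\mu^k-Rd^k\in\partial\theta(\tilde y^k),\tag{3.1}$$
*and the next iterate is given by*
$$y^{k+1}=y^k+P_{i_k}d^k,\qquad\lambda^{k+1}=\mu^k-BP_{i_k}d^k,\qquad c^{k+1}=c^k-\gamma e^k.\tag{3.2}$$

*Proof.* The $x$-subproblem reads $(Q+A^TA)x^{k+1}=A^T(\lambda^k-By^k)$. This gives the first part of (3.1). The second part is the optimality condition for $\tilde y^k$.

Since $\lambda^{k+\frac12}-e^k=\mu^k$, the objective of the $y$-subproblem for $i=i_k$ equals, up to a constant,
$$\theta_i(y_i)-\langle\mu^k,B_iy_i\rangle+\frac{\tau r_i}2\|y_i-y_i^k\|^2 .$$
Its minimizer is $\tilde y_i^k$. The last line of (1.2) gives $\lambda^{k+1}=\mu^k-B(y^{k+1}-y^k)$, and (3.2) follows. □

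## 4 Global convergence

The analysis rests on the following identity.

**Lemma 4.1.** *Let $\bar\lambda^k=\lambda^k-\frac\gamma2e^k$. Then*
$$\mathbb E_k\|v^{k+1}\|_{H_0}^2=\|v^k\|_{H_0}^2-\|d^k\|_G^2-\langle\bar\lambda^k,Ax^{k+1}\rangle-\langle g^k,y^k+\kappa d^k\rangle.\tag{4.1}$$

*Proof.* We drop the index $k$ and mark the next iterate by $+$. By (3.1) and (3.2), the three terms of $\|v\|_{H_0}^2$ change as follows:
$$\begin{aligned}
\frac n2\big(\mathbb E_k\|y^+\|_R^2-\|y\|_R^2\big)&=\langle\mu,By\rangle-\langle g,y\rangle+\frac12\|d\|_R^2,\\
\frac{2+\gamma}{4\gamma}\big(\mathbb E_k\|\lambda^+\|^2-\|\lambda\|^2\big)&=-\Big(1+\frac\gamma2\Big)\langle\bar\lambda,e\rangle-\kappa\langle\mu,Bd\rangle+\frac\kappa2\|d\|_\Delta^2,\\
-\frac14\big(\|c^+\|^2-\|c\|^2\big)&=\frac\gamma2\langle\bar\lambda+By,e\rangle .
\end{aligned}$$
Add the three lines. Since $\mu+\frac\gamma2e=\bar\lambda$, the terms that contain neither $d$ nor $g$ sum to $\langle\bar\lambda,By-e\rangle=-\langle\bar\lambda,Ax^+\rangle$. Substituting $\langle\mu,Bd\rangle=\|d\|_R^2+\langle g,d\rangle$ in the others gives (4.1). □

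The next two lemmas bound the two inner products in (4.1).

**Lemma 4.2.** *We have*
$$\langle\bar\lambda^k,Ax^{k+1}\rangle\ge\frac\nu{2\gamma}\big(\|c^{k+1}\|_K^2-\|c^k\|_K^2\big)+\theta_0(x^{k+1})+\nu(1-\nu)\|e^k\|_K^2 .$$

*Proof.* Put $\zeta=\lambda-By$, so that $Ax^+=K\zeta$ and $By=e-K\zeta$. Then
$$\bar\lambda=(I-K)\zeta+\nu e,\qquad c-\frac\gamma2e=(I-2K)\zeta+(1+\nu)e,\qquad2\theta_0(x^+)=\|\zeta\|^2_{K-K^2}.$$
Using $\|c^+\|_K^2-\|c\|_K^2=-2\gamma\langle c-\frac\gamma2e,Ke\rangle$, we obtain
$$\begin{aligned}
\langle\bar\lambda,Ax^+\rangle-\frac\nu{2\gamma}\big(\|c^+\|_K^2-\|c\|_K^2\big)
&=\|\zeta\|^2_{K-K^2}+2\nu\langle(K-K^2)\zeta,e\rangle+\nu(1+\nu)\|e\|_K^2\\
&=\|\zeta+\nu e\|_{K-K^2}^2+\nu\|e\|_K^2+\nu^2\|Ke\|^2 .
\end{aligned}$$
Since $0\preceq K-K^2\preceq K$, the first term in the last line is at least $\frac12\|\zeta\|^2_{K-K^2}-\nu^2\|e\|_K^2$. □

**Lemma 4.3.** *Assume (1.4) and (1.5), and put $\kappa_0=\min\{1,4\kappa-2\}>0$. Then*
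$$\langle g^k,y^k+\kappa d^k\rangle\ge\kappa_0\theta(\tilde y^k)+|\kappa-1|\big(\theta(\tilde y^k)-\theta(y^k)\big).$$

*Proof.* If $\kappa\ge1$, write $y+\kappa d=\tilde y+(\kappa-1)d$. The claim follows from the subgradient inequalities $\langle g,\tilde y\rangle\ge\theta(\tilde y)$ and $\langle g,d\rangle\ge\theta(\tilde y)-\theta(y)$.

If $\frac12<\kappa<1$, then (1.5) and (2.2) give $\theta=\frac12\|\cdot\|_\Sigma^2$ with $\Sigma\succeq0$. Hence
$$\langle g,y+\kappa d\rangle=\langle\Sigma\tilde y,\kappa\tilde y+(1-\kappa)y\rangle\ge2\kappa\theta(\tilde y)-(1-\kappa)\big(\theta(\tilde y)+\theta(y)\big),$$
which is the claim. □

All $y^k$ lie in $\operatorname{dom}\theta$, and the separability of $\theta$ gives
$$n\big(\mathbb E_k\theta(y^{k+1})-\theta(y^k)\big)=\theta(\tilde y^k)-\theta(y^k).\tag{4.2}$$
Define
$$V^k=\|v^k\|_H^2+n|\kappa-1|\,\theta(y^k).$$
Under (1.3)–(1.5) we have $V^k\ge0$. Combining Lemmas 4.1–4.3 with (4.2) yields
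$$\mathbb E_kV^{k+1}\le V^k-\|d^k\|_G^2-\nu(1-\nu)\|e^k\|_K^2-\theta_0(x^{k+1})-\kappa_0\theta(\tilde y^k).\tag{4.3}$$

**Theorem 4.1.** *Under Assumption 1.1 and (1.3)–(1.5), the sequence $(x^k,y^k,\lambda^k)$ converges almost surely to a KKT point.*

*Proof.* By (4.3), $V^k$ is a nonnegative supermartingale, and each of the four subtracted terms has summable expectations. Summing (4.2) gives
$$\sum_{k\ge0}\mathbb E\theta(y^k)\le n\theta(y^0)+\sum_{k\ge0}\mathbb E\theta(\tilde y^k)<\infty .\tag{4.4}$$
Therefore, almost surely, $V^k$ converges, $\theta(y^k)\to0$, $d^k\to0$ and $Ke^k\to0$. In particular, $\|v^k\|_H$ converges and $(v^k)$ is bounded.

We next show that $e^k\to0$. From $e^k=Kc^k+(I-2K)By^k$ and (3.2),
$$e^{k+1}-e^k=-\gamma Ke^k+(I-2K)BP_{i_k}d^k\to0 .$$
For each fixed $j\ge1$, it follows that $c^k-c^{k+j}-\gamma je^k\to0$. Thus $\limsup_k\|e^k\|\le2\sup_k\|c^k\|/(\gamma j)$, and we let $j\to\infty$.

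Now $\nabla\theta_0(x^{k+1})=A^T(\lambda^k-e^k)$, and $x^{k+1}$ is a continuous function of $v^k$. Together with (3.1) and the closedness of the graph of $\partial\theta$, this shows that every cluster point of $(x^{k+1},y^k,\lambda^k)$ satisfies (2.1).

We conclude by a standard argument; cf. [5]. Return to the original coordinates. We have shown that, for each $v^*\in\mathcal V^*$, $\|v^k-v^*\|_H$ converges almost surely. This holds simultaneously on a countable dense subset of $\mathcal V^*$, and hence on all of $\mathcal V^*$ by the triangle inequality. Taking for $v^*$ a cluster point of $(v^k)$ gives $v^k\to v^*$. The convergence of $x^k$ follows. □

## 5 Convergence rate

Define the ergodic averages
$$\bar x_t=\frac1t\sum_{k=0}^{t-1}x^{k+1},\qquad\bar y_t=\frac1t\sum_{k=0}^{t-1}y^k .$$

**Theorem 5.1.** *Let $\theta^*$ be the optimal value of (1.1). Under the hypotheses of Theorem 4.1, there is a constant $C$, depending on the problem, the parameters and the starting point, such that for all $t\ge1$, in the original coordinates,*
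$$\mathbb E\|A\bar x_t+B\bar y_t-b\|\le\frac Ct,\qquad\mathbb E\big|\theta_0(\bar x_t)+\theta(\bar y_t)-\theta^*\big|\le\frac Ct .$$

*Proof.* For the normalized problem, (3.2) gives $A\bar x_t+B\bar y_t=(c^0-c^t)/(\gamma t)$. By (4.3), $\mathbb E\|v^t\|_H^2\le V^0$. Since $H\succ0$, the first bound follows.

By convexity, (4.3) and (4.4), the normalized objective satisfies
$$\mathbb E\big[\theta_0(\bar x_t)+\theta(\bar y_t)\big]\le\frac1t\Big(\frac{V^0}{\kappa_0}+n\theta(y^0)\Big).$$
The normalized objective is nonnegative. It differs from the original objective error by the inner product of $\lambda^*$ with the constraint residual. This gives the second bound. □

Theorems 4.1 and 5.1 prove Theorem 1.1(a).

## 6 Almost sure divergence beyond the bound

In this section (1.4) fails, that is,
$$\frac1\tau>\frac{4-2(n-1)\gamma}{2+\gamma}.\tag{6.1}$$
Rescaling the blocks $y_i$, we may assume that all $r_i=1$. We take $x$ absent, $\theta=0$, $b=0$ and $B$ nonsingular, so the origin is the only KKT point.

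### 6.1 The example

Put $S=B^TB/\tau$, $q^k=B^T\mu^k$ and $p^k=\gamma B^TBy^k$. The map $(y^k,\lambda^k)\mapsto(q^k,p^k)$ is a linear bijection, and (3.2) becomes
$$q^{k+1}=q^k-p^k-(1+\gamma)SP_{i_k}q^k,\qquad p^{k+1}=p^k+\gamma SP_{i_k}q^k.\tag{6.2}$$

We shall decompose (6.2) into copies of the following scalar system, with parameter $s>0$, state $(f,f')$ and input $\xi$:
$$f^{k+1}=f^k-f'^k-(1+\gamma)s(f^k+\xi^k),\qquad f'^{k+1}=f'^k+\gamma s(f^k+\xi^k).\tag{6.3}$$
Its characteristic polynomial is
$$(\rho-1)^2+s\big((1+\gamma)\rho-1\big).\tag{6.4}$$
At $\rho=1,0,-1$ this takes the values $\gamma s$, $1-s$ and $4-(2+\gamma)s$. Hence both roots lie in the open unit disc if $s<4/(2+\gamma)$, and one root is less than $-1$ if $s>4/(2+\gamma)$.

For $n=1$, the scalar choice $S=s\in(4/(2+\gamma),1/\tau)$ therefore gives divergence. This is the known deterministic obstruction [10, 11]. **From now on $n\ge2$.**

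For a zero initial state, write the solution of (6.3) as $f^k=\sum_{m=1}^kh_m(s)\xi^{k-m}$. The $h_m$ are polynomials, and $h_1(s)=-(1+\gamma)s$.

**Lemma 6.1.** *For $0<s<4/(2+\gamma)$,*
$$1+\sum_{m\ge1}h_m(s)^2=\frac{2(2+\gamma)}{4-(2+\gamma)s}.$$

*Proof.* Drive (6.3) by independent random signs and take the stationary solution. Put $F_0=\mathbb Ef^2=\sum_mh_m(s)^2$, $F_1=\mathbb Eff'$ and $F_2=\mathbb Ef'^2$. We have
$$f'^+=f'+\gamma s(f+\xi),\qquad f^++f'^+=f-s(f+\xi).$$
Taking the expectations of the two squares and of the product gives
$$\begin{aligned}
0&=2F_1+\gamma s(F_0+1),\\
2F_1+F_2&=-2sF_0+s^2(F_0+1),\\
F_2&=-sF_1+\gamma sF_0-\gamma s^2(F_0+1).
\end{aligned}$$
Eliminating $F_1$ and $F_2$ yields $(F_0+1)(4-(2+\gamma)s)=2(2+\gamma)$. □

By (6.1), we can fix $s>0$ and $0<\eta\le s/2$ such that $s\pm\eta\ne1$ and
$$\frac{4-2(n-1)\gamma}{2+\gamma}<s-\eta<s+\eta<\min\Big\{\frac1\tau,\frac4{2+\gamma}\Big\}.\tag{6.5}$$
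The construction has three more parameters, which will be chosen in this order: a small $\varepsilon\in(0,1/48)$, a large power of two $\ell$, and a small $\sigma>0$. Each block $y_i$ has dimension $\ell$.

Let $Z$ be Sylvester's Hadamard matrix of order $\ell$, divided by $\sqrt\ell$. It is symmetric and orthogonal, with entries $\pm\ell^{-1/2}$. Put
$$M=sI+\eta Z .$$
The eigenvalues of $M$ are $s\pm\eta$, and all its entries have modulus at least $\eta/\sqrt\ell$.

Let $\mathbf 1$ denote a vector of ones. Put $U=\mathbf 1^\perp\otimes\mathbb R^\ell\subset\mathbb R^n\otimes\mathbb R^\ell$ and $J=\dim U=(n-1)\ell$. Take an orthonormal basis $\psi_1,\dots,\psi_{n-1}$ of $\mathbf 1^\perp\subset\mathbb R^n$. The tensor products of these vectors with the unit vectors of $\mathbb R^\ell$ form an orthonormal basis $\varphi_1,\dots,\varphi_J$ of $U$. For $u\in U$, we write $u_j=\langle\varphi_j,u\rangle$ for its coordinates and $u_{[i]}\in\mathbb R^\ell$ for its $i$th block.

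Choose an integer $\Lambda\ge2^J/\varepsilon$, and set
$$\omega_j=1+2^j/\Lambda\in(1,1+\varepsilon],\qquad L=2\pi\Lambda,\qquad s_j=\sigma^2\omega_j^2/\gamma\qquad(1\le j\le J).$$
All $\omega_j$ are multiples of $2\pi/L$. A sum $\omega_j+\omega_l$ determines the unordered pair $\{j,l\}$, and a nonzero difference $\omega_j-\omega_l$ determines the ordered pair $(j,l)$.

The example is
$$S=\mathbf 1\mathbf 1^T\otimes M+n\sum_{j=1}^Js_j\varphi_j\varphi_j^T\succ0,\qquad B=(\tau S)^{1/2}.\tag{6.6}$$
The diagonal blocks of $S$ are $M+O(\sigma^2)$. For small $\sigma$, (6.5) therefore gives $\|B_i^TB_i\|<1$, which is (1.3). Also, no diagonal block has the eigenvalue $1$, so each $I-SP_i$ is nonsingular. Since $q^{k+1}+p^{k+1}=(I-SP_{i_k})q^k$, every step of (6.2) is invertible.

Decompose $q^k=u^k+\mathbf 1\otimes f^k$ and $p^k=u'^k+\mathbf 1\otimes f'^k$, with $u^k,u'^k\in U$. Let $\pi_i\in\mathbf 1^\perp$ be the $i$th unit vector of $\mathbb R^n$ minus $\mathbf 1/n$, and put
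$$\xi^k=n\,\pi_{i_k}\otimes\big(u^k_{[i_k]}+f^k\big)-u^k\in U.\tag{6.7}$$
Then $\mathbb E_k\xi^k=0$. Projecting (6.2) onto $U^\perp$ and onto each $\varphi_j$ gives two families of equations.

- The *fast* variables $(f^k,f'^k)$ satisfy (6.3) with $s$ replaced by the matrix $M$ and with input $u^k_{[i_k]}$.
- The *slow* variables $(u_j^k,u_j'^k)$ satisfy (6.3) with parameter $s_j$ and input $\xi_j^k$.

For small $\sigma$, the polynomial (6.4) with parameter $s_j$ has a nonreal root
$$\rho_j=1+\mathrm i\sigma\omega_j+O(\sigma^2),\qquad|\rho_j|^2=1-s_j .$$
Define the complex amplitudes
$$z_j^k=\frac1{\omega_j}\Big(u_j^k+\frac{u_j'^k}{1-\rho_j}\Big).$$
Since $1/(1-\rho_j)=\mathrm i/(\sigma\omega_j)+O(1)$, the amplitude determines $(u_j^k,u_j'^k)$, and $u_j'^k=O(\sigma)|z_j^k|$. From (6.3) and (6.4) we obtain
$$z_j^{k+1}=\rho_jz_j^k+\frac{\rho_j-1}{\omega_j}\,\xi_j^k,\qquad u_j^k=\omega_j\operatorname{Re}z_j^k+O(\sigma)|z_j^k|.\tag{6.8}$$
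Thus each slow mode is a weakly damped oscillator driven by the sampling noise. We shall show that the noise outweighs the damping on almost every path.

### 6.2 The averaged dynamics

Extend $(i_k)$ to an independent uniform sequence indexed by all integers. If $u^k$ were frozen at $u$ and the fast system were stationary, then (6.7) would equal $N_ku$, where
$$N_k=(n\pi_{i_k}\pi_{i_k}^T-I)\otimes I+n\sum_{m\ge1}\pi_{i_k}\pi_{i_{k-m}}^T\otimes h_m(M).\tag{6.9}$$
The $N_k$ are bounded, identically distributed random operators on $U$. Each has conditional mean zero given the earlier indices. Put
$$W_{jl}=\mathbb E\langle\varphi_j,N_0\varphi_l\rangle^2,\qquad w_\pm=\frac{2(n-1)(2+\gamma)}{4-(2+\gamma)(s\pm\eta)}-1 .$$
The numbers $w_\pm$ do not depend on $\varepsilon$, $\ell$ or $\sigma$. The first inequality in (6.5) is equivalent to
$$w_->2/\gamma.\tag{6.10}$$
This is where the failure of (1.4) is used.

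**Lemma 6.2.** *The matrix $W$ is symmetric, its entries are at least $\eta^2/J$, and its row sums lie in $[w_-,w_+]$.*

*Proof.* We have $\mathbb E\pi_{i_0}=0$, $\|\pi_i\|^2=1-1/n$, and $n\,\mathbb E\pi_{i_0}\pi_{i_0}^T=I$ on $\mathbf 1^\perp$. Therefore the summands in (6.9) are uncorrelated, entry by entry.

Suppose that $\varphi_j$ is the product of $\psi_a$ with the $b$th unit vector, and that $\varphi_l$ is the product of $\psi_{a'}$ with the $b'$th unit vector. Then
$$W_{jl}=\delta_{bb'}\,\mathbb E\big\langle\psi_a,(n\pi_{i_0}\pi_{i_0}^T-I)\psi_{a'}\big\rangle^2+\sum_{m\ge1}\big(h_m(M)_{bb'}\big)^2 .$$
This expression is symmetric. Its term $m=1$ is at least $\eta^2/\ell\ge\eta^2/J$.

Since $\mathbb E\|(n\pi_{i_0}\pi_{i_0}^T-I)\psi_a\|^2=n-2$, summation over $a'$ and $b'$ gives the row sum
$$n-2+(n-1)\sum_{m\ge1}\big(h_m(M)^2\big)_{bb}.$$
By the spectral theorem and Lemma 6.1, this is a convex combination of $w_-$ and $w_+$. □

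For $z\in\mathbb C^J$, define the energies and the free oscillation by
$$a_j=|z_j|^2,\qquad\zeta_j(t)=e^{\mathrm i\omega_jt}z_j,\qquad\bar u(t)=\sum_j\omega_j\operatorname{Re}\zeta_j(t)\,\varphi_j .$$
Define a vector $\mathfrak m(z)$ and a positive semidefinite matrix $\Gamma(z)$ by
$$\begin{aligned}
\mathfrak m_j(z)&=\frac1L\int_0^L\mathbb E\big(N_0\bar u(t)\big)_j^2\,dt-\frac{\omega_j^2a_j}\gamma,\\
x^T\Gamma(z)x&=\frac4L\int_0^L\mathbb E\Big[\sum_jx_j\operatorname{Im}\zeta_j(t)\,\big(N_0\bar u(t)\big)_j\Big]^2dt\qquad(x\in\mathbb R^J).
\end{aligned}\tag{6.11}$$
Lemma 6.6 will identify them as the drift and the covariance of the energies.

**Lemma 6.3.** *For all $z\in\mathbb C^J$ and $x\in\mathbb R^J$,*
$$\mathfrak m_j(z)\ge\frac12(Wa)_j-\frac{(1+\varepsilon)^2}\gamma a_j,\qquad x^T\Gamma(z)x\le24\sum_jx_j^2a_j(Wa)_j .$$

*Proof.* The functions $\operatorname{Re}\zeta_l$ are orthogonal on $[0,L]$, with mean squares $a_l/2$. So the first term of $\mathfrak m_j$ equals $\frac12\sum_lW_{jl}\omega_l^2a_l$. The first bound follows from $1<\omega_l\le1+\varepsilon$.

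For the second bound, put $Y_{jl}=x_j\omega_l\langle\varphi_j,N_0\varphi_l\rangle$. Twice the bracket in (6.11) equals
$$\operatorname{Im}\sum_{j,l}Y_{jl}\zeta_j\zeta_l+\operatorname{Im}\sum_{j\ne l}Y_{jl}\zeta_j\bar\zeta_l .$$
Each frequency occurs at most twice in the first sum and at most once in the second. By Parseval's identity, the mean square of this expression over $[0,L]$ is at most $2(2+1)\sum_{j,l}Y_{jl}^2a_ja_l$. Take expectations and use $\omega_l^2\le4$. □

### 6.3 A test function with positive drift

The total energy $|a|=\sum_ja_j$ has positive averaged drift. This does not suffice for its logarithm, because the fluctuations can be large when one mode carries most of the energy. We use instead a sum of fractional powers, which rises quickly when energy spreads out. For $\delta\in(0,1)$, put
$$\chi=1-\varepsilon,\qquad\hat a_j=a_j+\delta|a|,\qquad\Phi(a)=\sum_j\hat a_j^{\,\chi},\qquad\Psi(a)=\log\Phi(a).$$
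The function $\Psi$ is smooth on $\mathbb R_+^J\setminus\{0\}$, and $\Psi(ca)=\Psi(a)+\chi\log c$ for $c>0$. Its averaged drift is
$$\mathcal D(z)=\nabla\Psi(a)^T\mathfrak m(z)+\tfrac12\operatorname{tr}\big(\nabla^2\Psi(a)\,\Gamma(z)\big).$$

**Lemma 6.4.** *One can choose $\varepsilon$, $\ell$, $\delta$ and $c_0>0$ such that $\mathcal D(z)\ge2c_0$ whenever $\|z\|=1$.*

*Proof.* By (6.10), we can fix $\varepsilon\in(0,1/48)$ so small that
$$4c_0:=\chi\Big[\Big(\frac12-24\varepsilon\Big)w_--\frac{(1+\varepsilon)^2}\gamma\Big]>0 .$$
Let $|a|=1$, so that $\Phi\ge1$ and $\hat a_j=a_j+\delta\ge\delta$. Put
$$\mathcal I=\sum_{j,l}W_{jl}\,\hat a_j^{-\varepsilon}\hat a_l,\qquad\varpi=\frac{\max_j\hat a_j^{\,\chi}}\Phi\in(0,1].$$
In this proof, the constants in $O(\cdot)$ may depend on $\ell$, but not on $z$ or $\delta$.

Let $\mathbf e_j$ be the unit vectors of $\mathbb R^J$. Then
$$\partial_j\Phi=\chi\hat a_j^{-\varepsilon}+O(\delta^\chi),\qquad\nabla^2\Phi=-\chi\varepsilon\sum_j\hat a_j^{\,\chi-2}(\mathbf e_j+\delta\mathbf 1)(\mathbf e_j+\delta\mathbf 1)^T .$$
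We apply Lemma 6.3 together with the inequalities $\|x+x'\|_\Gamma^2\le2\|x\|_\Gamma^2+2\|x'\|_\Gamma^2$, $\ \delta\hat a_j^{-\varepsilon}\le\delta^\chi$ and $\delta^2\hat a_j^{\,\chi-2}\le\delta^\chi$. This gives
$$\begin{aligned}
\nabla\Phi^T\mathfrak m&\ge\chi\Big(\frac{\mathcal I}2-\frac{(1+\varepsilon)^2}\gamma\Phi\Big)-O(\delta^\chi),\\
\tfrac12\operatorname{tr}(\nabla^2\Phi\,\Gamma)&\ge-24\chi\varepsilon\,\mathcal I-O(\delta^\chi),\\
\tfrac12\nabla\Phi^T\Gamma\nabla\Phi&\le24\sum_{j,l}W_{jl}\,\hat a_j^{\,2\chi-1}\hat a_l+O(\delta^\chi).
\end{aligned}$$
By the weighted arithmetic-geometric mean inequality and Lemma 6.2, the last double sum is at most $w_+\sum_j\hat a_j^{\,2\chi}\le w_+\varpi\Phi^2$. Since $\nabla^2\Psi=\nabla^2\Phi/\Phi-\nabla\Phi\nabla\Phi^T/\Phi^2$, we obtain
$$\mathcal D(z)\ge\chi\Big[\Big(\frac12-24\varepsilon\Big)\frac{\mathcal I}\Phi-\frac{(1+\varepsilon)^2}\gamma\Big]-24w_+\varpi-O(\delta^\chi).\tag{6.12}$$

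We bound $\mathcal I$ from below in two ways. First, $\hat a_j^{-\varepsilon}\hat a_l+\hat a_l^{-\varepsilon}\hat a_j\ge\hat a_j^{\,\chi}+\hat a_l^{\,\chi}$. As $W$ is symmetric, this gives
$$\mathcal I\ge w_-\Phi.\tag{6.13}$$
Second, use $W_{jl}\ge\eta^2/J$, and apply Jensen's inequality to the convex function $x\mapsto x^{-\varepsilon/\chi}$. This gives
$$\mathcal I\ge\eta^2\Big(\frac1J\sum_j\hat a_j^{-\varepsilon}\Big)\max_l\hat a_l\ge\eta^2\Big(\frac\Phi J\Big)^{-\varepsilon/\chi}(\varpi\Phi)^{1/\chi}=\eta^2J^{\varepsilon/\chi}\varpi^{1/\chi}\,\Phi.\tag{6.14}$$

If $24w_+\varpi\le c_0$, then (6.12) and (6.13) give $\mathcal D(z)\ge3c_0-O(\delta^\chi)$.

Otherwise $\varpi>c_0/(24w_+)$, and this bound does not depend on $\ell$. By (6.14), we can fix $\ell$ so large that the first term on the right of (6.12) is at least $24w_++3c_0$ for all such $z$. Again $\mathcal D(z)\ge3c_0-O(\delta^\chi)$.

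It remains to take $\delta$ small. □

### 6.4 From the averaged dynamics to the iterates

All parameters except $\sigma$ are now fixed. The constants below may depend on them, but not on $\sigma$.

Write $F^k=(f^k,f'^k)$. By (6.5), the homogeneous fast system has spectral radius less than one. It is therefore a contraction, with some factor $\vartheta\in(0,1)$, in a suitable norm $\|\cdot\|_*$. In particular, $\|h_m(M)\|=O(\vartheta^m)$. By (6.7) and (6.8), there are $C_1,C_2>0$ such that, on every path,
$$\|F^{k+1}\|_*\le\vartheta\|F^k\|_*+C_1\|z^k\|,\qquad\|z^{k+1}-z^k\|\le C_2\sigma\big(\|z^k\|+\|F^k\|_*\big).\tag{6.15}$$
Put $C_3=2C_1/(1-\vartheta)$ and $\vartheta'=(1+\vartheta)/2$, and define the open cone
$$\mathcal C=\{(z,F):\|F\|_*<C_3\|z\|\}.$$

**Lemma 6.5.** *Let $\sigma$ be small enough. Then no path leaves $\mathcal C$, and $\|z^{k+1}\|=(1+O(\sigma))\|z^k\|$ in $\mathcal C$. From every nonzero state, the iterates enter $\mathcal C$ almost surely.*

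*Proof.* In $\mathcal C$, (6.15) gives $\|F^{k+1}\|_*\le\vartheta'C_3\|z^k\|$ and $\|z^{k+1}\|=(1+O(\sigma))\|z^k\|$. This proves the first two claims.

Suppose that no finite sequence of indices leads from a given state into $\mathcal C$. Then $C_3\|z^k\|\le\|F^k\|_*$ on every path, and (6.15) gives $\|F^{k+1}\|_*\le\vartheta'\|F^k\|_*$. Hence $\|z^k\|=O(\vartheta'^k)$, uniformly over the paths. On the other hand, $\mathbb Ez_j^k=\rho_j^kz_j^0$ by (6.8), and $|\rho_j|>\vartheta'$ for small $\sigma$. Thus $z^0=0$.

The same argument applies to every successor state, so $z^k=0$ on every path. By (6.8) and (6.7), $f^k=0$ for all $k$. Then $f'^0=0$ by (6.3), and the given state is zero.

Thus every nonzero state can reach the open cone $\mathcal C$. By homogeneity and compactness of the unit sphere, there is a $k_0$ such that every nonzero state does so within $k_0$ steps with probability at least $n^{-k_0}$. The state never vanishes, because the steps are invertible. Hence $\mathcal C$ is entered almost surely. □

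Let $T=\lfloor L/\sigma\rfloor$ and $a_j^k=|z_j^k|^2$.

**Lemma 6.6.** *Uniformly over initial states $(z,F)\in\mathcal C$ with $\|z\|=1$,*
$$\mathbb E\Psi(a^T)-\Psi(a^0)=\sigma L\,\mathcal D(z)+O(\sigma^{3/2}).$$

*Proof.* By Lemma 6.5, $\|z^k\|$ lies between two positive constants for $0\le k\le T$, on every path. Hence $F^k$ and $\xi^k$ are bounded. By (6.8),
$$z_j^k=\rho_j^k(z_j+X_j^k),\qquad X_j^k=\sum_{m<k}\rho_j^{-m-1}\frac{\rho_j-1}{\omega_j}\,\xi_j^m=\sum_{m<k}\big(\mathrm i\sigma e^{-\mathrm i\sigma\omega_jm}+O(\sigma^2)\big)\xi_j^m,$$
where the coefficients are deterministic. Thus $X^k$ is a martingale with increments $O(\sigma)$. For $k\le T$ it is bounded, has mean zero, and satisfies $\mathbb E\|X^k\|^4=O(\sigma^2)$ by Burkholder's inequality. It follows that
$$\|u^k-\bar u(\sigma k)\|_{L^2}=O(\sqrt\sigma).$$

The fast system gives
$$f^k=\sum_{m=1}^kh_m(M)\,u^{k-m}_{[i_{k-m}]}+O(\vartheta^k).$$
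Moreover, $\|u^{k-m}-\bar u(\sigma k)\|_{L^2}=O(\sqrt\sigma+\sigma m)$. Comparing (6.7) with (6.9), we get
$$\|\xi^k-N_k\bar u(\sigma k)\|_{L^2}=O(\sqrt\sigma+\vartheta^k).$$

Write $X$ for the value of the martingale at time $T$, and define
$$\hat X_j=\mathrm i\sigma\sum_{k<T}e^{-\mathrm i\sigma\omega_jk}\big(N_k\bar u(\sigma k)\big)_j .$$
Both $\xi^k$ and $N_k\bar u(\sigma k)$ are martingale differences for the filtration of the two-sided index sequence. Hence
$$\mathbb E\|X-\hat X\|^2=O\Big(\sigma^2\sum_{k<T}(\sigma+\vartheta^{2k})\Big)=O(\sigma^2).$$
The second moments of $X$ and $\hat X$ therefore differ by $O(\sigma^{3/2})$.

Next, $|\rho_j|^{2T}=1-\sigma L\omega_j^2/\gamma+O(\sigma^2)$. So the increment $\mathfrak d=a^T-a^0$ of the energies satisfies
$$\mathfrak d_j=2\operatorname{Re}(\bar z_jX_j)+|X_j|^2-\frac{\sigma L\omega_j^2}\gamma a_j^0+O\big(\sigma^2+\sigma\|X\|\big).$$
We also have
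$$2\operatorname{Re}(\bar z_j\hat X_j)=2\sigma\sum_{k<T}\operatorname{Im}\zeta_j(\sigma k)\,\big(N_k\bar u(\sigma k)\big)_j .$$
The summands of $\hat X$ are orthogonal, and the $N_k$ are identically distributed. So the required second moments of $\hat X$ are $\sigma$ times Riemann sums, with mesh $\sigma$, for the integrals in (6.11). We conclude that
$$\mathbb E\mathfrak d_j=\sigma L\,\mathfrak m_j(z)+O(\sigma^{3/2}),\qquad\mathbb E\mathfrak d_j\mathfrak d_l=\sigma L\,\Gamma_{jl}(z)+O(\sigma^{3/2}),\qquad\mathbb E\|\mathfrak d\|^3=O(\sigma^{3/2}).$$

Both $a^0$ and $a^T$ lie in a fixed compact convex subset of $\mathbb R_+^J\setminus\{0\}$, on which $\Psi$ has bounded third derivatives. Taylor's formula completes the proof. □

**Theorem 6.1.** *Let $n\ge2$, suppose that (1.4) fails, and choose $\varepsilon$ and $\ell$ as in Lemma 6.4. For all sufficiently small $\sigma>0$, the matrix (6.6) satisfies (1.3) with $\beta=r_i=1$. From every nonzero starting point, the iterates of R-SADMM on $\min\{0\mid By=0\}$ grow exponentially with probability one.*

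*Proof.* Condition (1.3) was checked after (6.6). By Lemma 6.5 and the strong Markov property, we may assume that the initial state lies in $\mathcal C$. All later states then lie in $\mathcal C$.

Consider the increments $\Psi(a^{(m+1)T})-\Psi(a^{mT})$ for $m\ge0$. They are uniformly bounded, and they do not change when the state is rescaled. By Lemmas 6.4 and 6.6, their conditional means are at least $\sigma Lc_0$ when $\sigma$ is small. The strong law for bounded martingale differences gives
$$\liminf_{m\to\infty}\frac{\Psi(a^{mT})}m\ge\sigma Lc_0\quad\text{almost surely}.$$
We have $\Psi(a^k)=2\chi\log\|z^k\|+O(1)$. Also, $\|z^k\|$ changes by a bounded factor between consecutive multiples of $T$, and $T\le L/\sigma$. Therefore
$$\liminf_{k\to\infty}\frac1k\log\|z^k\|\ge\frac{c_0\sigma^2}2\quad\text{almost surely}.$$
Since $z^k$ is a fixed real-linear function of $(y^k,\lambda^k)$, the theorem follows. □

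Undoing the scalings of $\beta$ and $r_i$ gives Theorem 1.1(b).

## 7 Conclusions

Under Assumption 1.1 and uniform serial sampling, the symmetric ADMM admits a proximal factor below one exactly when $1+\alpha<2/(2n-1)$. The smallest admissible factor is then
$$\frac{3+\alpha}{4-2(n-1)(1+\alpha)} .$$
For $n\ge2$, every smaller factor leads to almost sure exponential divergence on some nonsingular linear system. This is a worst-case statement, and we have not tried to minimize the dimension or the condition number of the example.

The sufficiency of (1.4) is left open for $n\ge2$ in two cases. One is a nonquadratic $\theta_0$ that is minimized exactly at every iteration. The other is nonquadratic $\theta_i$ with $(2n-1)(1+\alpha)>2$, where (1.4) forces $\tau>1$. The lower bound of Sect. 6 also applies to these larger classes of problems.

We close with the consequence for SPDHG [4]. For the problem $\min_\mu\phi(\mu)+\sum_i\theta_i^*(B_i^T\mu)$, with uniform serial sampling, step sizes $t_0,t_1,\dots,t_n>0$ and $y^{-1}=y^0\in\operatorname{dom}\theta$, it reads
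$$\begin{cases}
\mu^k=\operatorname{prox}_{t_0\phi}\big(\mu^{k-1}-t_0B[y^k+n(y^k-y^{k-1})]\big),\\[2pt]
y_i^{k+1}=\operatorname{prox}_{t_i\theta_i}(y_i^k+t_iB_i^T\mu^k)\ \text{ for }i=i_k,\qquad y_i^{k+1}=y_i^k\ \text{ otherwise}.
\end{cases}\tag{7.1}$$
The standard step-size condition is $nt_0t_i\|B_i\|^2<1$ for all $i$ [4, 1]. For $n=1$, the constant $1$ can be raised to the optimal value $4/3$ [9, 14, 2].

**Corollary 7.1.** *Suppose that $\phi$ is linear and that a primal-dual solution exists. Then (7.1) converges almost surely to such a solution whenever*
$$nt_0t_i\|B_i\|^2<\frac{2n+2}{2n+1},\qquad i=1,\dots,n .$$
*For $n\ge2$, if the constant on the right is replaced by any larger one, there is an instance with $\phi=0$ and $\theta=0$ that meets the condition and on which (7.1) diverges exponentially, almost surely, from every nonzero starting point.*

*Proof.* Let $\phi(\mu)=-b^T\mu$. By Lemma 3.1, scheme (7.1) is (1.2) without $x$, with $\beta=nt_0$, $1+\alpha=1/n$, $\tau r_i=1/t_i$ and $\lambda^0=\mu^{-1}$. Condition (1.5) holds. Condition (1.4) becomes $\tau\ge(2n+1)/(2n+2)$, and (1.3) becomes $nt_0t_i\|B_i\|^2<1/\tau$. Both claims now follow from Theorem 1.1. □

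In particular, the constant $1$ in the standard condition is the largest one that is valid for every number of blocks.

## References

[1] A. Alacaoglu, O. Fercoq and V. Cevher, *On the convergence of stochastic primal-dual hybrid gradient*, SIAM J. Optim., 32 (2022), pp. 1288–1318.

[2] S. Banert, M. Upadhyaya and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.

[3] J.-P. Bouchaud and M. Mézard, *Wealth condensation in a simple model of economy*, Physica A, 282 (2000), pp. 536–545.

[4] A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb, *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optim., 28 (2018), pp. 2783–2808.

[5] P. L. Combettes and J.-C. Pesquet, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., 25 (2015), pp. 1221–1248.

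[6] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[7] B. Gao and F. Ma, *Symmetric ADMM with positive-indefinite proximal regularization for linearly constrained convex optimization*, manuscript (2016), available at Optimization Online.

[8] X. Gao, Y. Xu and S. Zhang, *Randomized primal-dual proximal block coordinate updates*, arXiv:1605.05969.

[9] B. S. He, F. Ma and X. M. Yuan, *Optimally linearizing the alternating direction method of multipliers for convex programming*, Comput. Optim. Appl., 75 (2020), pp. 361–388.

[10] B. S. He, F. Ma and X. M. Yuan, *Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems*, IMA J. Numer. Anal., 40 (2020), pp. 1188–1216.

[11] F. Jiang, Z. M. Wu and X. J. Cai, *Generalized ADMM with optimal indefinite proximal term for linearly constrained convex optimization*, J. Ind. Manag. Optim., 16 (2020), pp. 835–856.

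[12] R. Z. Khasminskii, *A limit theorem for the solutions of differential equations with random right-hand sides*, Theory Probab. Appl., 11 (1966), pp. 390–406.

[13] D. R. Luke and Y. Malitsky, *Block-coordinate primal-dual method for nonsmooth minimization over linear constraints*, in Large-Scale and Distributed Optimization, Lecture Notes in Math. 2227, Springer, 2018.

[14] Y. Ma, X. Cai, B. Jiang and D. Han, *Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM*, arXiv:2301.02984.

[15] R. Sun, Z.-Q. Luo and Y. Ye, *On the efficiency of random permutation for ADMM and coordinate descent*, Math. Oper. Res., 45 (2020), pp. 233–271.

[16] D. Zhu and L. Zhao, *Linear convergence of randomized primal-dual coordinate method for large-scale linear constrained convex programming*, in Proceedings of the 37th International Conference on Machine Learning, PMLR 119, 2020.
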